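# Identification of skewed distributions from the difference of their shape functions and related counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The right shape function $R_X$ of Arriaza et al. (Metrika 82:99–124, 2019) characterizes location-scale families, while $S_X=R_X-R_{-X}$ measures skewness. Jiménez-Gamero and Pardo-Fernández (2023) estimated $S_X$ in order to detect asymmetry. This paper studies how much further that use can be taken. Among densities with $\int(1+|x|)f^2(x)dx<\infty$, the function $S_X$ alone determines the law of $X$ up to location and scale whenever the ratio $r(u)=f(F^{-1}(u))/f(F^{-1}(1-u))$ is monotone and not constant, which is van Zwet's notion of skewness. The condition is sharp: every non-monotone ratio that is continuous and of bounded variation on $[0,1]$, with $r(0)\ne1$, belongs to a law that $S$ does not determine. If $r$ is only assumed to be locally bounded and larger than 1 on $(0,1/2)$, at most one real number is lost. Even then, arbitrarily many unimodal histograms, or uncountably many possibly unbounded densities, can have different shapes and the same $S$. A consequence for goodness-of-fit testing is derived.

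**Keywords** Shape functions · Skewness · Convex transform order · Identifiability · Goodness-of-fit

## 1 Introduction

Arriaza et al. (2019) described the shape of a distribution through density-weighted tail expectations. Let $X$ have density $f$, distribution function $F$ and quantile function $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. Its right shape function is

$$R_X(u)=\mathbb E\big[\{X-F^{-1}(u)\}^+f(X)\big],\qquad u\in(0,1),$$

and it characterizes the location-scale family of $X$. The difference

$$S_X(u)=R_X(u)-R_{-X}(u),\qquad u\in(0,1),\tag{1}$$

will be called the *skewness function*. It is also invariant under changes of location and scale, and it vanishes identically exactly for symmetric laws.

Jiménez-Gamero and Pardo-Fernández (2023) studied the consistency and the limit law of a kernel estimator $R_n$ of $R_X$, and of the resulting estimator $S_n$ of $S_X$. They gave the two estimators different tasks: $R_n$ tests the fit of a location-scale family, and $S_n$ serves to conclude that a law is not symmetric. Whether the second conclusion can be improved depends on a question about the limit of $S_n$: which laws share a given nonzero skewness function?

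Other functional measures of skewness suggest that there should be many. The quantile-based functions of Doksum (1975) and MacGillivray (1986) leave the spread $F^{-1}(1-u)-F^{-1}(u)$ essentially free, and the asymmetry function of Critchley and Jones (2008) must be paired with a scale function to recover a density. Eberl and Klar (2023) showed that skewness interferes with kurtosis orderings, and they compare kurtosis within classes of laws of equal skewness.

The function (1) behaves differently, and the answer is governed by the ratio

$$r_X(u)=\frac{g(u)}{g(1-u)},\qquad\text{where } g(u)=f(F^{-1}(u)).\tag{2}$$

Here $g$ is the density-quantile function of Parzen (1979), whose use as a descriptor of shape was developed by Staudte (2017). For a density that is positive on an interval, $r_X$ is nonincreasing exactly when $-X$ precedes $X$ in the convex transform order. This is the definition of skewness to the right due to van Zwet (1964).

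We prove that, if $r_X$ is monotone and not constant, then $S_X$ determines the whole location-scale family, including its kurtosis and tails. We then construct examples that mark the limit of this property. Any failure of monotonicity, in a ratio satisfying Assumption 1 below, allows two different shapes with the same skewness function. The weaker skewness condition $r_X>1$ on $(0,1/2)$ allows uncountably many. To our knowledge, the level sets of $X\mapsto S_X$ have not been described before, apart from the zero set.

**Remark 1** Definition (1) is that of Jiménez-Gamero and Pardo-Fernández (2023). Arriaza et al. (2019) work with $-S_X(1-u)$, which carries the same information.

Section 2 contains the identification results and Sect. 3 the counterexamples. Section 4 gives explicit cases and the application to testing. Section 5 lists what remains open, and the proofs are collected in Sect. 6.

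In what follows, $\mathcal D$ is the class of laws with a density such that $\int(1+|x|)f^2(x)dx<\infty$. It contains every law with a bounded density and a finite mean. Two variables have the same *type* if $Y$ is distributed as $cX+d$ for some $c>0$ and $d\in\mathbb R$. A law in $\mathcal D$ is *determined by $S$* if every law in $\mathcal D$ with the same skewness function has the same type. The functions in (2) are defined almost everywhere, and conditions on them refer to a suitable version. The norm of $L^2(0,1)$ is $\|\cdot\|$. The ratios in the converse theorem will satisfy the following assumption.

**Assumption 1** The function $r:[0,1]\to(0,\infty)$ is continuous and of bounded variation, $r(u)r(1-u)=1$ for all $u$, and $r(0)\neq1$.

## 2 Identification

Let

$$\theta=\int f^2(x)dx,\qquad P(u)=\int_0^ug(v)dv,\qquad W(u)=\int_{1-u}^1g(v)dv,\qquad D=P-W.\tag{3}$$

Thus $P(u)$ and $W(u)$ are the integrals of $f^2$ over the left and right tails of probability $u$. The proof of Lemma 1 shows that, almost everywhere,

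$$S_X'(1-u)=\frac{P(u)}{g(u)}-\frac{W(u)}{g(1-u)},\qquad S_X'(u)-S_X'(1-u)=\theta\Big\{\frac1{g(1-u)}-\frac1{g(u)}\Big\}.\tag{4}$$

On $(0,1/2)$, these are two equations for the two halves of $g$. They degenerate at symmetric laws. The next theorem shows that they have only one solution at every asymmetric law with a monotone, nonconstant ratio.

**Theorem 1** *Let $X$ have a law in $\mathcal D$, and suppose that $r_X$ is monotone and not constant on $(0,1)$. Then the law of $X$ is determined by $S$.*

The competing law is an arbitrary member of $\mathcal D$. It need not be skewed, smooth, bounded or supported on an interval.

**Remark 2** Suppose that $X=\phi(Z)$, where $Z$ has a symmetric density that is positive on an interval, and $\phi$ is strictly increasing, convex and not affine there. If $z_u$ denotes the $u$-quantile of $Z$, then $r_X(u)=\phi'(z_{1-u})/\phi'(z_u)$ is nonincreasing and not constant. Theorem 1 therefore covers the following laws and their reflections:

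- every non-uniform law in $\mathcal D$ with a decreasing density, such as the exponential, half-normal and Pareto laws ($Z$ uniform);
- the log-normal laws ($Z$ normal);
- the Gumbel law ($Z$ logistic).

Without monotonicity, one additional number may be needed. Let

$$\lambda_X=P(1/2)/\theta$$

be the share of $\int f^2$ that lies below the median.

**Theorem 2** *Let $X$ and $Y$ have laws in $\mathcal D$. Suppose that $r_X$ is locally bounded on $(0,1)$ and that the function $D$ of $X$ has no zero in $(0,1/2]$. If $S_Y=S_X$ and $\lambda_Y=\lambda_X$, then $X$ and $Y$ have the same type.*

The condition on $D$ holds whenever $r_X>1$ on $(0,1/2)$, that is, when the density is larger at each lower quantile than at the matching upper quantile.

**Remark 3** The condition on $D$ cannot be omitted. Suppose that $g(u)=g(1-u)$ on $(0,u_0)$. Replace $g$ on $(0,u_0)\cup(1-u_0,1)$ by any other symmetric function with the same integral, keeping the law in $\mathcal D$. By Lemma 1, neither $S_X$ nor $\lambda_X$ changes.

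## 3 Limits of identification

We first show that the monotonicity in Theorem 1 cannot be relaxed, even slightly.

**Theorem 3** *Suppose that $r$ satisfies Assumption 1 and is not monotone. Then there exist $X$ and $Y$ of different types, with compactly supported densities that are continuous on $\mathbb R$, such that $r_X=r$ and $S_X=S_Y$.*

Together, Theorems 1 and 3 single out van Zwet's condition.

**Corollary 1** *Suppose that $r$ satisfies Assumption 1. Every law in $\mathcal D$ with ratio $r$ is determined by $S$ if and only if $r$ is monotone.*

Under the assumptions of Theorem 2, the types that share a skewness function are indexed by a set of values of $\lambda$. The next result shows that this set can be as large as that description allows, in terms of cardinality.

**Theorem 4**

*(a) For every $k$ there are $k$ laws of pairwise different types with the same skewness function, each having a unimodal density that is a step function with finitely many steps.*

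*(b) There are continuum many compactly supported laws in $\mathcal D$ of pairwise different types with the same skewness function.*

*In both parts, the ratio of every law is locally bounded on $(0,1)$ and larger than 1 on $(0,1/2)$.*

The densities in part (b) are not claimed to be bounded.

## 4 Some illustrations

### 4.1 Exponential and two-piece laws

For the exponential law, $g(u)=1-u$ and

$$S_X(u)=\tfrac12(1-u+\log u).$$

By Theorem 1, this formula characterizes the two-parameter exponential family within $\mathcal D$.

Now let $Z$ have a law in $\mathcal D$ that is symmetric about 0, with a density that is positive on an interval. Put $X=Z$ if $Z\le0$ and $X=cZ$ if $Z>0$, where $c>1$. Whatever the law of $Z$, we have $r_X=c$ on $(0,1/2)$ and

$$\frac{F^{-1}(u)+F^{-1}(1-u)-2F^{-1}(1/2)}{F^{-1}(1-u)-F^{-1}(u)}=\frac{c-1}{c+1},\qquad 0<u<1/2.$$

The usual quantile skewness thus says nothing about $Z$. In contrast, (4) gives $S_X(u)=(c-1)\theta F^{-1}(u)$ on $(0,1/2)$, which displays the quantile function of $Z$.

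### 4.2 Two histograms with the same skewness function

Each law in Table 1 has four adjacent cells. The width of a cell is its probability divided by its height.

**Table 1** Two unimodal densities and their common skewness function

| Cell | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Probability | 3/8 | 1/8 | 1/8 | 3/8 |
| Height for $X$ | 66 | 126 | 36 | 33 |
| Height for $Y$ | 33 | 252 | 42 | 22 |
| Slope of $S_X$ and of $S_Y$ | 153/176 | 111/112 | −33/224 | 0 |

Both laws have $\theta=459/8$. The last row follows from (4), because

$$\frac1{33}-\frac1{66}=\frac1{22}-\frac1{33},\qquad \frac1{36}-\frac1{126}=\frac1{42}-\frac1{252},\qquad \frac{66}{126}-\frac{33}{36}=\frac{33}{252}-\frac{22}{42}.$$

Since both skewness functions are continuous and tend to 0 at $u=1$, they coincide. The types differ, as $\lambda_X=12/17$ and $\lambda_Y=13/17$. On $(0,1/2)$, the ratio $r_X$ takes the values 2 and then 7/2, so it exceeds 1 there but is not monotone on $(0,1)$.

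### 4.3 An application to testing goodness-of-fit

Let $Y_1,\dots,Y_n$ be a random sample from $Y$, with empirical quantile function $F_n^{-1}$. The estimator of Jiménez-Gamero and Pardo-Fernández (2023) is

$$R_n(u)=\frac1n\sum_{i=1}^n\{Y_i-F_n^{-1}(u)\}^+\hat f_n(Y_i),$$

where $\hat f_n$ is a kernel density estimator. The estimator $S_n$ is $R_n$ minus the same statistic computed from $-Y_1,\dots,-Y_n$. We take the kernel $K$ to be a Lipschitz probability density with compact support. The bandwidth is $h_n$ times the sample standard deviation, where $h_n\downarrow0$ and $\sum_n\exp(-\varepsilon nh_n^2)<\infty$ for every $\varepsilon>0$.

To test that $Y$ has the type of a given $X$, put $T_n=\|S_n-S_X\|$. The null law of $T_n$ does not depend on location or scale, so its upper $\alpha$-quantile $t_{n,\alpha}$ can be simulated.

**Corollary 2** *Suppose that $X$ and $Y$ have bounded densities and finite variances. Then $T_n\to\|S_Y-S_X\|$ in probability. If $r_X$ is monotone and not constant and $Y$ is not of the type of $X$, the power of the test $T_n>t_{n,\alpha}$ tends to 1, for every $\alpha\in(0,1)$.*

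Thus $S_n$ yields an omnibus test for the exponential, log-normal (with given shape) and Gumbel families. For the laws in Theorems 3 and 4(a), on the other hand, $T_n$ tends to 0 under a false hypothesis as well as under the true one.

## 5 Conclusions and further research

For laws with a monotone, nonconstant ratio, the skewness function carries as much information about shape as the right shape function does. Within the ratios allowed by Assumption 1, no weaker condition on the ratio gives this guarantee.

Three questions remain. Theorem 3 does not treat ratios that are unbounded at the endpoints or have $r(0)=1$. We do not know whether the family in Theorem 4(b) can be made of bounded densities. Finally, Corollary 2 concerns fixed alternatives, and the local power of the test has not been studied.

## 6 Proofs

A tilde marks the quantities that belong to $Y$, and

$$r=r_X,\qquad p=\tilde P-P,\qquad w=\tilde W-W.$$

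Rescaling $Y$ changes $\tilde\theta$ but not $S_Y$, $\lambda_Y$ or the type. When comparing two given laws we may therefore assume that $\tilde\theta=\theta$. In that case, (3) gives

$$w(0)=w(1)=0,\qquad p(u)=-w(1-u),\qquad \tilde D(u)=\tilde D(1-u).\tag{5}$$

Let $A$ be the Stieltjes measure of $F^{-1}$ on $(0,1)$, and let $B$ be its image under $u\mapsto1-u$. For $F$-almost every $x$ we have $F'(x)=f(x)\in(0,\infty)$. Hence the absolutely continuous parts of $A$ and $B$ have densities

$$a(u)=1/g(u)=1/P'(u),\qquad b(u)=1/g(1-u)=1/W'(u),$$

and $r=b/a$. In the constructions we use that any positive $g$ with $g$ and $1/g$ integrable defines a compactly supported law in $\mathcal D$, through $F^{-1}(u)=\int_0^u dv/g(v)$.

**Lemma 1** *Let $X$ and $Y$ have laws in $\mathcal D$ with $\tilde\theta=\theta$. If $S_X=S_Y$, then*

$$\tilde B-\tilde A=B-A,\qquad \tilde P\tilde A-\tilde W\tilde B=PA-WB\tag{6}$$

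*as measures on $(0,1)$. Conversely, if (6) holds on $(0,1/2]$, then $S_X=S_Y$.*

**Proof** We have $\int_x^\infty f^2=\theta-P(F(x))$, and the image of Lebesgue measure under $F$, restricted to $(0,1)$, is $A$. By Fubini's theorem,

$$R_X(u)=\int_{F^{-1}(u)}^\infty\{\theta-P(F(x))\}dx=\int_{[u,1)}(\theta-P)\,dA.$$

Passing from $X$ to $-X$ exchanges $(P,A)$ and $(W,B)$. Thus $S_X(u)=-\nu([u,1))$, where $\nu=(\theta-W)B-(\theta-P)A$. Let $\nu^*$ be the image of $\nu$ under $u\mapsto1-u$. Since $\theta-W(1-u)=P(u)$,

$$\nu^*=PA-WB,\qquad \nu-\nu^*=\theta(B-A).$$

This proves (4) and the first assertion. Conversely, (6) on $(0,1/2]$ gives equality of both $\nu$ and $\nu^*$ for the two laws on that interval, and hence equality of $\nu$ on $(0,1)$. □

The next lemma shows that the difference between two solutions of the nonlinear equations (4) satisfies an exactly linear system.

**Lemma 2** *Suppose that $\tilde\theta=\theta$ and $S_X=S_Y$. Then $\tilde D'=(b-a)/(\tilde a\tilde b)$ almost everywhere. Almost everywhere on the set where $\tilde D\ne0$,*

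$$p'=\eta\tilde P',\qquad w'=\frac{\eta}{r}\tilde W',\qquad\text{where }\ \eta=\frac{p-rw}{\tilde D}.\tag{7}$$

*If, in addition, $p=w=0$ and $\tilde D$ has no zero in $(0,1)$, then $X$ and $Y$ have the same type.*

**Proof** The first equation in (6) gives $\tilde b-\tilde a=b-a$, and hence the formula for $\tilde D'=1/\tilde a-1/\tilde b$. Substituting $\tilde B-B=\tilde A-A$ into the second equation, we get

$$\tilde D\,(\tilde A-A)=wB-pA.\tag{8}$$

Taking densities gives $\tilde a-a=\tilde b-b=-a\eta$. Therefore $p'=\tilde P'(1-\tilde a/a)=\eta\tilde P'$ and $w'=\tilde W'(1-\tilde b/b)=\eta\tilde W'/r$.

Under the additional assumptions, (8) gives $\tilde A=A$, so the two quantile functions differ by a constant. □

**Proof of Theorem 1** Let $S_Y=S_X$ and $\tilde\theta=\theta$. Replacing $(X,Y)$ by $(-X,-Y)$ if necessary, we may take $r$ nonincreasing and right-continuous.

Since $r(u)r(1-u)=1$ almost everywhere and $r$ is not constant, $r\ge1$ on $(0,1/2)$ and $r>1$ near 0. By Lemma 2, $\tilde D'\ge0$ almost everywhere on $(0,1/2)$, with strict inequality near 0. As $\tilde D(0)=0$, (5) shows that $\tilde D>0$ on $(0,1)$.

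The function $\eta$ in (7) is thus defined on $(0,1)$ and has locally bounded variation. By (7),

$$d(\tilde D\eta)=(p'-rw')\,du-w\,dr=\eta\,d\tilde D-w\,dr.$$

Since $\tilde D$ is continuous, it follows that $d\eta=-(w/\tilde D)\,dr$. Consequently,

$$d(w\eta)=\frac{\eta^2\tilde W'}{r}\,du-\frac{w^2}{\tilde D}\,dr\ \ge\ 0.$$

We finish with the classical non-oscillation argument for Sturm–Liouville equations (see Hartman 1964, Chapter XI). The function $w\eta$ is nondecreasing, and $(w^2)'=2w\eta\,\tilde W'/r$ almost everywhere. Hence, for some $u^*\in[0,1]$, the absolutely continuous function $w^2$ is nonincreasing on $[0,u^*]$ and nondecreasing on $[u^*,1]$. It is nonnegative and vanishes at 0 and 1, so $w=0$. Then $p=0$ by (5), and Lemma 2 gives the result. □

**Proof of Theorem 2** Take $\tilde\theta=\theta$. The equality $\lambda_Y=\lambda_X$ gives $p(1/2)=w(1/2)=0$. Let $u_0$ be the smallest number such that $p=w=0$ on $[u_0,1/2]$.

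If $u_0>0$, then $\tilde D(u_0)=D(u_0)\ne0$. Both $r$ and $1/r=r(1-\cdot)$ are locally bounded. Near $u_0$, therefore, (7) is a homogeneous linear system for $(p,w)$ with integrable coefficients. Gronwall's inequality gives $p=w=0$ in a neighbourhood of $u_0$, which is a contradiction.

Hence $u_0=0$. By (5), $p=w=0$ and $\tilde D=D\neq0$ on $(0,1)$, and Lemma 2 applies. □

**Proof of Theorem 3** Replacing $r$ by $1/r$ corresponds to changing the signs of the variables, so assume that $r_0=r(0)>1$. Note that $r(1/2)=1$, and that $r$ is not nonincreasing on $[0,1/2]$, since otherwise it would be monotone on $[0,1]$.

The ratio is prescribed, but we are free to choose where $g$ has its mass. We concentrate that mass near three pairs of symmetric points and then use a shooting argument.

*Step 1: a sufficient condition.* Let $U:[0,6]\to[0,1/2]$ be a $C^1$ bijection with $U'>0$, and put $\rho=r\circ U$. Let $\omega$ be continuous and positive on $(0,6]$, with $\omega(v)\asymp\sqrt v$ as $v\to0$. Consider the following system for unknown functions $(p,w,\Delta)$ of $v$:

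$$p'=\frac{\rho\eta}{1-\eta}\,\omega,\qquad w'=\frac{\eta}{\rho-\eta}\,\omega,\qquad \Delta'=\frac{\rho(\rho-1)}{(1-\eta)(\rho-\eta)}\,\omega,\qquad \eta=\frac{p-\rho w}{\Delta}.\tag{9}$$

Call a solution *admissible* where $\Delta>0$ and $\eta<\min(1,\rho)$. The first three equations imply

$$p'-\rho w'=\eta\Delta',\qquad (\Delta-p+w)'=(\rho-1)\omega.\tag{10}$$

Suppose that a solution is admissible on $(0,6]$ and satisfies

$$(p,w,\Delta)(0+)=0,\qquad \eta(0+)\in(-\infty,0),\qquad p(6)+w(6)=0.\tag{11}$$

For $u=U(v)$, define

$$g(u)=\frac{\rho\omega}{U'},\qquad g(1-u)=\frac{\omega}{U'},\qquad \tilde g(u)=\frac{g(u)}{1-\eta},\qquad \tilde g(1-u)=\frac{g(1-u)}{1-\eta/\rho}.$$

Since $\rho(6)=1$, both functions are continuous and positive on $(0,1)$, and they are of order $\sqrt{u(1-u)}$. They therefore define laws with continuous, compactly supported densities, and $r_X=r$.

Comparing derivatives shows that $p$, $w$ and $\Delta$ are the functions $\tilde P-P$, $\tilde W-W$ and $\tilde D$ evaluated at $U(v)$. In particular, $\tilde\theta=\theta$ by (11). On $(0,1/2]$ we have $\tilde a-a=\tilde b-b=-a\eta$ and $\tilde D(\tilde a-a)=wb-pa$. These are equivalent to (6), so $S_X=S_Y$. The types differ because $\tilde\theta=\theta$ while $\tilde g\ne g$ near 0.

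*Step 2: a limiting system.* Fix $0\le u_1<u_2\le1/2$, $t_1>0$ and $\eta_0<0$, to be chosen below, and write $r_i=r(u_i)$. Let $U_0$ be a nondecreasing $C^1$ function that equals $0$ on $[0,1]$, $u_1$ on $[2,3]$ and $u_2$ on $[4,5]$, with $U_0(6)=1/2$. With $\psi(v)=6\{v(1-v)\}^+$ and a parameter $t\ge0$, put

$$\omega_0(v)=\psi(v)+t_1\psi(v-2)+t\psi(v-4).$$

For $(U,\omega)=(U_0,\omega_0)$, system (9) is explicit. The vector $(p,w,\Delta)$ is constant on $[1,2]$, $[3,4]$ and $[5,6]$. On the other three intervals $\rho$ is constant, and by (10) so is $\eta$, as long as $\Delta>0$. There the vector moves along a straight line, with $\omega_0$ having total mass $1$, $t_1$ and $t$, respectively. We start from the origin with $\eta=\eta_0$ on $[0,1]$.

We claim that $u_1,u_2,t_1,\eta_0$ can be chosen so that this solution is admissible on $(0,6]$ for every $t\ge0$, and

$$p(4)<0,\qquad w(4)<0,\qquad \eta(4)>0.\tag{12}$$

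*Case A: $r\ge1$ on $[0,1/2]$.* Choose $u_1<u_2$ such that

$$r\le r_0\text{ on }[0,u_1],\qquad r_1<r_2=\max_{[u_1,1/2]}r.$$

If $\max_{[0,1/2]}r>r_0$, this is achieved with $u_1=0$. Otherwise it is possible because $r$ is not nonincreasing. Take $t_1$ so large that $r_0+r_1t_1<r_2(1+t_1)$.

For any $\eta_0<0$ we have $p,w<0<\Delta$ at $v=1$. As $w<0$ and $\rho\le r_0$, it follows that $\eta\le\eta_0$ on $[1,2]$, and hence on $[2,3]$. Thus the solution is admissible up to $v=3$, and $p,w<0<\Delta$ on $[3,4]$.

The value $\eta(4)=\{p(3)-r_2w(3)\}/\Delta(3)$ is continuous in $\eta_0$, and it tends to 0 as $\eta_0\uparrow0$. As $\eta_0\to-\infty$, (9) gives

$$p(3)\to-(r_0+r_1t_1),\qquad w(3)\to-(1+t_1),\qquad \Delta(3)\to0+,$$

so that $\eta(4)\to+\infty$. Fix $\eta_0$ with $\eta(4)=1/2$. Then $\eta\le1/2$ on $[3,4]$, because $w<0$ and $\rho\le r_2$. On $[4,5]$ we have $\eta=1/2$, and $\Delta$ is nondecreasing.

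On $[5,6]$, $\eta$ is an affine function of $\rho\in[1,r_2]$. At $\rho=r_2$ it equals $1/2$. At $\rho=1$ it equals $(p-w)/\Delta$, which is less than 1 because, by (10),

$$\Delta-p+w=(r_0-1)+(r_1-1)t_1+(r_2-1)t>0.$$

This proves the claim in Case A.

*Case B: $r(u_1)<1$ for some $u_1\in(0,1/2)$.* Take $u_2=1/2$ and put $c=(r_0-r_1/r_0)/(r_0-1)>0$. Choose $t_1>0$ such that $d=r_0-1-(1-r_1)t_1$ satisfies $0<cd<(1-r_1)/r_0$. As $\eta_0\uparrow0$, (9) gives

$$\eta(2)=c\eta_0+O(\eta_0^2),\qquad \Delta(3)=d+O(\eta_0),\qquad w(3)=\eta_0\Big(\frac1{r_0}+\frac{ct_1}{r_1}\Big)+O(\eta_0^2).$$

On $[1,4]$, $\Delta$ is bounded away from 0 and $\eta=O(\eta_0)$ uniformly. So, for small $|\eta_0|$, the solution is admissible there and $p(3),w(3)<0$. Moreover,

$$p(3)-w(3)=\eta(2)\Delta(3)-(1-r_1)w(3)=\eta_0\Big\{cd-(1-r_1)\Big(\frac1{r_0}+\frac{ct_1}{r_1}\Big)\Big\}+O(\eta_0^2)>0.$$

Since $r_2=1$, this says that $\eta(4)>0$. On $[4,6]$ we have $\rho=1$, so $\eta$ and $\Delta$ stay constant. This proves the claim in Case B.

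By (9) and (12), $p(6)+w(6)$ is negative for $t=0$ and positive for some $t=T$.

*Step 3: perturbation.* For $\varepsilon\in(0,1)$, the functions

$$U(v)=(1-\varepsilon)U_0(v)+\varepsilon v/12,\qquad \omega(v)=\omega_0(v)+\varepsilon\sqrt v$$

meet the requirements of Step 1. We first solve (9) on $[0,1]$, where it is singular at $v=0$. There $\rho(v)=r(\varepsilon v/12)$ tends uniformly to $r_0$ as $\varepsilon\to0$, and its total variation $V_\varepsilon$ tends to 0.

Let $\mathcal B$ be the set of continuous functions $\eta:[0,1]\to[2\eta_0,\eta_0/2]$, with the uniform distance. For $\eta\in\mathcal B$, define $p,w,\Delta$ by integrating the first three equations in (9) from 0. Put $\Omega(v)=\int_0^v\omega$. For small $\varepsilon$ the following hold, with constants that do not depend on $\varepsilon$:

- $\Delta/\Omega$ is bounded above and away from 0, and $w/\Omega$ is bounded;
- both quotients are Lipschitz functions of $\eta$ in the uniform distance.

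Hence $w/\Delta$ is bounded and Lipschitz in $\eta$. For small $\varepsilon$, the map

$$\eta\ \longmapsto\ \eta_0-\int_0^{\,\cdot}\frac w\Delta\,d\rho$$

is therefore a contraction of $\mathcal B$, and its fixed point is $\eta_0+O(V_\varepsilon)$. For the fixed point, (10) gives $d(p-\rho w)=\eta\,d\Delta+\Delta\,d\eta$, so that $p-\rho w=\eta\Delta$. We have obtained an admissible solution on $(0,1]$ that satisfies the first two conditions in (11). It does not depend on $t$, and its value at $v=1$ converges to that of Step 2 as $\varepsilon\to0$.

On $[1,6]$, the right-hand side of (9) is jointly continuous in all variables and parameters, and smooth in $(p,w,\Delta)$, on the open set where admissibility holds. We apply continuous dependence on initial values and parameters (Hartman 1964, Chapter V), together with the compactness of $[0,T]$. For small $\varepsilon$, the solution exists and is admissible for all $t\in[0,T]$. Moreover, $p(6)+w(6)$ is continuous in $t$, negative at 0 and positive at $T$. At one of its zeros (11) holds, and Step 1 completes the proof. □

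Corollary 1 follows at once, since a ratio satisfying Assumption 1 is not constant.

**Proof of Theorem 4** A *state* is a pair $(P,W)$ with $P>W>0$, and $D=P-W$. A *step* with parameters $\kappa>-W$ and $\tau>0$ is the map

$$(P,W)\mapsto\Big(P+\frac\tau m,\ W+\frac\tau{m+1}\Big)=\Big(P+\frac{\tau D}{W+\kappa},\ W+\frac{\tau D}{P+\kappa}\Big),\qquad m=\frac{W+\kappa}D.\tag{13}$$

It increases $D$ and leaves $(W+\kappa)/D$ unchanged. Its inverse is therefore given by (13) with $-\tau$ in place of $\tau$, whenever the result is a state.

A step corresponds to a pair of histogram cells. Suppose that the functions in (3) take the values $(P,W)$ at the left end of an interval $J\subset(0,1/2)$ of length $\ell$, and set

$$g(u)=\frac{\tau}{\ell m},\qquad g(1-u)=\frac\tau{\ell(m+1)},\qquad u\in J.\tag{14}$$

Their values at the right end of $J$ are then given by (13). On $J$, the function $Pa-Wb$ has derivative 0, and

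$$r=1+\frac1m,\qquad b-a=\frac\ell\tau,\qquad Pa-Wb=\frac{\kappa\ell}\tau.$$

The last two expressions do not involve $m$. By Lemma 1, laws built from the same sequence $(\kappa_i,\tau_i,\ell_i)$ have the same skewness function, provided that they have the same $\theta=P(1/2)+W(1/2)$.

*Part (a).* For $x\in[1,2]$, start with the state $(1/x,\,1/(x+1))$. It is produced from the origin by (14) with $m=x$ and $\tau=1$, and on that first cell $Pa-Wb=0$. We apply steps whose parameters do not depend on $x$ and are allowed for all $x\in[1,2]$. Then $P$ and $W$ remain rational functions of $x$, continuous on $[1,2]$, and $D\ge1/6$.

Initially $D-1/3$ changes sign once. Suppose that it has alternating nonzero signs at $x_0<\dots<x_j$, where $j\ge1$. The following two steps increase the number of sign changes.

First take $\tau=t\kappa$. As $\kappa\to\infty$, the new state tends uniformly to $(P+tD,W+tD)$. Choosing $t$ large and then $\kappa$ large, we can make the new $D$, $P/t$ and $W/t$ uniformly as close as we wish to the old $D$. The signs at the $x_i$ are then preserved, $W$ is not constant, and $D<1/3$ at every minimizer of $W$. Since $W$ is rational, its set $Z$ of minimizers is finite.

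Move the $x_i$ slightly, if necessary, so that they avoid $Z$. Fix $z\in Z$, and mark a point outside $Z$ on each side of $z$, or on one side only if $z$ is an endpoint. Take these points so close to $z$ that $D<1/3$ at them and no $x_i$ separates them from $z$.

Next take $\kappa=\varepsilon-\min W$ and $\tau=2\varepsilon$, with $\varepsilon$ small. As $\varepsilon\to0$, the new state tends to the old one at every point outside $Z$, while the new $D(z)$ tends to $3D(z)\ge1/2$. So the signs at the $x_i$ and at the marked points are preserved, and the sign at $z$ becomes positive. There are now at least $j+1$ sign changes.

Repeat this until there are $k$ sign changes, and apply one more step of the first kind. Then $P+W-2t/3$ changes sign at least $k$ times, so it vanishes at $k$ distinct values of $x$. For these values, define $g$ by (14) on consecutive intervals whose lengths $\ell_0,\dots,\ell_N$ add up to $1/2$.

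The resulting laws have the same $\theta$, and hence the same skewness function. Their types differ, because their heights on the first cell differ. If all quotients $\ell_{i+1}/\ell_i$ are small enough, both $g(u)$ and $g(1-u)$ are nondecreasing on $(0,1/2)$ for each of the $k$ laws, so the densities are unimodal.

*Part (b).* We now work from the median towards the tails, using inverse steps. We claim that, for any finite set of distinct states and any $\delta>0$, some finite sequence of inverse steps is defined on all of them and brings them all into $\{P<\delta\}$.

We may assume that the quotients $t_i=W_i/D_i$ are distinct, say $t_1<\dots<t_k$. Indeed, an inverse step with $\kappa=1$ and small $\tau$ decreases $\log(W/P)$ by

$$\frac{\tau D^2}{PW(P+1)(W+1)}+O(\tau^2),$$

and this separates distinct states on the same ray.

In the coordinates $(W,D)$, the following two operations are limits of inverse steps.

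(i) Every state moves to $(W-tD,D)$, where $0<t<\min W/D$. Take $\tau=t\kappa$ and $\kappa\to\infty$.

(ii) If one state has strictly the smallest $W$, its $D$ is multiplied by any given $\mu\in(0,1)$, and the other states do not move. Take $\kappa=\varepsilon-\min W$, $\tau=(1-\mu)\varepsilon$ and $\varepsilon\to0$.

Apply (i) with $t$ slightly below $t_1$, so that the first state has strictly the smallest $W$, and this value is below $\delta/2$. Use (ii) to make its $D$ so small that $P<\delta$ and $W/D>t_k$. It then remains a state in $\{P<\delta\}$ under further operations (i) of total size less than $t_k$. Continue with (i) until the total size is slightly below $t_2$, treat the second state in the same way, and so on.

Both operations are continuous and are defined on open sets of configurations. Hence the final configuration can be approximated by true inverse steps, which proves the claim.

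Start with the states $(x,1-x)$, $x\in[3/5,4/5]$. Suppose that we have $2^j$ disjoint nondegenerate closed intervals of values of $x$, and a finite sequence of inverse steps that is defined on them and ends in $\{P<2^{-j}\}$. Choose two interior points in each interval. Their current states are distinct, since inverse steps are injective. By the claim and by continuity, the sequence can be extended so that it ends in $\{P<2^{-j-1}\}$ on small disjoint closed intervals around these points.

The intersection over $j$ is a compact set $C$ with the cardinality of the continuum. For $x\in C$, all the inverse steps $(\kappa_i,\tau_i)$, $i\ge1$, are defined, and the states tend to the origin. The associated values $m_i(x)$ are positive and continuous on $C$. Choose $\ell_i>0$ with

$$\sum_i\ell_i=\frac12,\qquad \sum_i\frac{\ell_i^2}{\tau_i}\max_{x\in C}\{m_i(x)+1\}<\infty,$$

and define $g$ by (14) on consecutive intervals of lengths $\ell_1,\ell_2,\dots$, placed from $1/2$ towards 0.

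Since the states tend to the origin, they are the values of the functions in (3) at the ends of these intervals. Thus $\theta=1$ and $\lambda=x$. Also $1/g$ is integrable, by the choice of the $\ell_i$. The laws so obtained are compactly supported, belong to $\mathcal D$ and have the same skewness function. Their types differ because their values of $\lambda$ do. □

**Proof of Corollary 2** In this proof, $f$ and $F$ refer to $Y$, and $\sigma^2$ is its variance. Let $\bar f_n$ be the convolution of $f$ with $K$ at bandwidth $\sigma h_n$. For bounded $f$ and under the conditions of Sect. 4.3, Lemma 1 and display (9) of Jiménez-Gamero and Pardo-Fernández (2023) give $\sup_x|\hat f_n(x)-\bar f_n(x)|\to0$ almost surely. Also,

$$\mathbb E\{\bar f_n(Y)-f(Y)\}^2\le\sup f\int(\bar f_n-f)^2\to0.$$

Hence $e_n^2=n^{-1}\sum_i\{\hat f_n(Y_i)-f(Y_i)\}^2$ tends to 0 in probability.

Put $\bar R_n(u)=n^{-1}\sum_i\{Y_i-F^{-1}(u)\}^+f(Y_i)$. By the Cauchy–Schwarz inequality,

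$$\|R_n-\bar R_n\|\le\|F_n^{-1}-F^{-1}\|\sup_x\hat f_n(x)+e_n\Big\{\frac1n\sum_{i=1}^n\|Y_i-F^{-1}\|^2\Big\}^{1/2}.$$

A finite variance implies $\|F_n^{-1}-F^{-1}\|\to0$ almost surely (Bickel and Freedman 1981, Lemma 8.3), so the right-hand side tends to 0 in probability. The law of large numbers in $L^2(0,1)$ gives $\|\bar R_n-R_Y\|\to0$. The same argument for $-Y$ shows that $\|S_n-S_Y\|\to0$ in probability, which proves the first assertion.

Taking $Y=X$ gives $t_{n,\alpha}\to0$. Finally, suppose that $r_X$ is monotone and not constant and that the types differ. Then $S_Y\ne S_X$ by Theorem 1. Both functions are left-continuous, so $\|S_Y-S_X\|>0$, and the power tends to 1. □
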